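\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\fip}[1]{\textup{fip}$_{#1}$}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The $k$-point finite intersection property for bifunctions and sparse Minty solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The star finite intersection property of Cotrina and Svensson requires every finite set $A$ to have a Minty point in $\co(A)$. We ask how many elements of $A$ must be combined to form such a point. For monotone bifunctions in dimension $d$, convex and lower semi-continuous in the second argument, the answer is $d+1$ if $d$ is even and $d$ if $d$ is odd. For $\mu$-strongly monotone and $L$-Lipschitz maps on a Hilbert space, $\lceil L^2/\mu^2\rceil$ elements suffice in every dimension, and the order of this bound is optimal. For $\delta$-monotone maps on a Banach space, a bound exists for every $\delta$ if and only if the space has non-trivial type, and we find its exponent. Monotone extensions and zero-sum games are treated as applications.

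\bigskip

\noindent{\bf Keywords:} Finite intersection property, Minty equilibrium problem, Generalized monotonicity, Carath\'eodory theorem, Rademacher type

\bigskip

\noindent{\bf MSC (2020):} 47H05, 47J20, 49J35, 52A35, 46B07
\end{abstract}

\section{Introduction}

Let $C$ be a convex set, $f:C\times C\to\R$ a bifunction and $A$ a subset of $C$. We call $x\in C$ a \emph{Minty point} of $A$ if
\begin{align}\label{MP}
f(a,x)\leq0\mbox{ for all }a\in A.\tag{MP}
\end{align}
When $A=C$ this is the Minty equilibrium problem. For $f(a,x)=\langle T(a),x-a\rangle$ with $T$ monotone, a theorem of Minty \cite{Minty} (see also \cite{DF}) provides every finite set $A$ with a Minty point in its convex hull $\co(A)$. John \cite{John} proved that this conclusion characterizes properly quasi-monotone maps, and Lassonde \cite{Lassonde} obtained a related characterization of monotone maps.

Cotrina and Svensson \cite{CS} took the conclusion as a hypothesis on $f$. They called it the \emph{star finite intersection property} (fip$^*$) and used it to solve quasi-equilibrium problems. They also proved that every finite set contains one of its own Minty points exactly when $f$ is cyclically quasi-monotone \cite[Proposition 2.1]{CS}; see \cite{KQ,DP} for more on that class. So cyclic quasi-monotonicity allows one element of $A$, and the fip$^*$ allows all of them. This suggests a question which, as far as we know, has not been considered:
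\begin{center}
\emph{How many elements of $A$ have to be combined to obtain a Minty point of $A$?}
\end{center}

In dimension $d$, Carath\'eodory's theorem gives the bound $d+1$; it is used in the same way in \cite{SFJ} to compress certificates for Minty problems. We know of two kinds of results which go further. First, a symmetric matrix game of even order is never completely mixed, by a theorem of Kaplansky \cite{Kaplansky} (see also \cite{Brandl}). In our setting this concerns the case where $A$ is the vertex set of a simplex. Second, Maurey's lemma \cite{Pisier}, the no-dimensional convexity theorems of \cite{ABMT,IK} and the sparse strategies of \cite{Althofer,LY} use few points, at the price of an error term.

We obtain three answers, all for arbitrary finite sets and with no error in \eqref{MP}.
\begin{enumerate}
\item For monotone bifunctions in dimension $d$ which are convex and lower semi-continuous in the second argument, the optimal number is $2\lfloor d/2\rfloor+1$ (Theorem \ref{parity}). The point saved in odd dimension has a topological origin. It cannot be saved for pseudo-monotone maps, even real-analytic ones in $\R^3$.
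\item For $\mu$-strongly monotone and $L$-Lipschitz maps in a Hilbert space, and for the corresponding bifunctions, $\lceil L^2/\mu^2\rceil$ points suffice (Theorem \ref{hilbert}). No number below $(1+L^2/\mu^2)/4$ does.
\item For $\delta$-monotone maps in an infinite-dimensional Banach space of supremal type $p>1$, the optimal number is $\delta^{-p/(p-1)+o(1)}$ as $\delta\to0$. If $p=1$, it is infinite for small $\delta$ (Theorem \ref{banach}).
\end{enumerate}

Section \ref{prelim} collects the known results that we need. Section \ref{kfip} defines the $k$-point finite intersection property. The three answers are proved in Sections \ref{finite}, \ref{free} and \ref{type}, and Section \ref{applications} contains two applications.

\section{Preliminaries and notations}\label{prelim}

Throughout, $X$ is a real Banach space with dual $X^*$, and $C\subset X$ is non-empty and convex. We write $\Delta_n$ for the standard simplex of $\R^n$ and $e_1,\dots,e_n$ for its vertices. For an integer $k\geq1$, we denote by $\co_k(A)$ the set of convex combinations of at most $k$ elements of $A$. This set is compact whenever $A$ is. If $A\subset\R^d$ is finite, then by Carath\'eodory's theorem the boundary of $\co(A)$ in $\R^d$ is contained in $\co_d(A)$.

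A bifunction $f:C\times C\to\R$ is \emph{monotone} if $f(x,y)+f(y,x)\leq0$ for all $x,y\in C$. It is \emph{pseudo-monotone} if $f(x,y)\geq0$ implies $f(y,x)\leq0$. A map $T:C\to X^*$ is called pseudo-monotone when the bifunction
\[
f_T(x,y):=\langle T(x),y-x\rangle
\]
is. A set-valued map $T:X\tos X^*$, whose domain may be any set, is called:
\begin{itemize}
\item \emph{$n$-cyclically monotone} if $\sum_{j=1}^n\langle x_j^*,x_{j+1}-x_j\rangle\leq0$ whenever $x_j^*\in T(x_j)$ and $x_{n+1}=x_1$, and \emph{monotone} if this holds for $n=2$;
\item \emph{$\delta$-monotone}, for $0<\delta\leq1$ (see \cite{Kovalev}), if
\[
\langle x^*-y^*,x-y\rangle\geq\delta\|x^*-y^*\|\,\|x-y\|\quad\mbox{whenever }x^*\in T(x),\ y^*\in T(y).
\]
\end{itemize}

The next two lemmas are classical.

\begin{lemma}\label{game}
If an $n\times n$ matrix $G$ satisfies $G_{ij}+G_{ji}\leq0$ for all $i,j$, then there exists $\pi\in\Delta_n$ with $G\pi\leq0$.
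\end{lemma}
\begin{proof}
We have $G\leq(G-G^\top)/2$ entrywise, and a skew-symmetric matrix game has value zero.
\end{proof}

\begin{lemma}\label{sphere}
If $d$ is odd and $\varphi:S^{d-1}\to S^{d-1}$ is continuous, then $\varphi\circ\varphi$ has a fixed point.
\end{lemma}
\begin{proof}
This is clear for the two-point set $S^0$. For $d\geq3$, a map without fixed points is homotopic to the antipodal map and so has degree $-1$, whereas $\deg(\varphi\circ\varphi)=(\deg\varphi)^2$.
\end{proof}

The space $X$ has \emph{type} $p\in[1,2]$, with constant $T_p$, if
\[
\mathbb{E}\Big\|\sum_i\varepsilon_ix_i\Big\|^p\leq T_p^p\sum_i\|x_i\|^p
\]
for all finite families in $X$, where the $\varepsilon_i$ are independent uniform signs. Let $p_X$ be the supremum of such $p$. The type of $X$ is \emph{non-trivial} if $p_X>1$. Both of the following statements can be found in this form in \cite{IK}.

\begin{theorem}[Maurey \cite{Pisier}; Maurey and Pisier \cite{MP}]\label{maurey}
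\leavevmode
\begin{enumerate}
\item Let $X$ have type $p>1$, let $S\subset X$ be finite, $m\in\co(S)$ and $N\geq1$. Then some $x\in\co_N(S)$ satisfies $\|x-m\|\leq T_pN^{-1+1/p}\diam S$.
\item Let $X$ be infinite-dimensional and $p=p_X$. For each finite set $I$ there is a linear map $U:\ell_p(I)\to X$ with $\|z\|_p\leq\|Uz\|\leq2\|z\|_p$ for all $z$.
\end{enumerate}
\end{theorem}

A vertex $v$ of a directed graph \emph{dominates} a set $\sigma$ if there is an arc $v\to w$ for each $w\in\sigma$. The case $n=2$ of the last result of this section is due to Erd\H{o}s \cite{Erdos}.

\begin{theorem}[Theorem 4.4 in \cite{AHLNVW}]\label{digraph}
For all $n,k\geq1$ there is a finite directed graph which has no directed cycle of length at most $n$, and in which every set of at most $k$ vertices is dominated by some vertex.
\end{theorem}

\section{The $k$-point finite intersection property}\label{kfip}

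\begin{definition}
Let $k\geq1$ be an integer.
\begin{itemize}
\item A bifunction $f$ has the \emph{$k$-point finite intersection property} (\fip{k}) on $C$ if every non-empty finite set $A\subset C$ has a Minty point in $\co_k(A)$.
\item A map $T:X\tos X^*$ has the \fip{k} if, for any pairs $(a_1,a_1^*),\dots,(a_n,a_n^*)$ in its graph, there is $x\in\co_k(\{a_1,\dots,a_n\})$ with $\langle a_i^*,x-a_i\rangle\leq0$ for all $i$.
\end{itemize}
\end{definition}

A map $T:C\to X^*$ has the \fip{k} exactly when $f_T$ does. By \cite[Proposition 2.1]{CS}, we have the chain
\begin{center}
cyclic quasi-monotonicity $\ \Leftrightarrow\ $ \fip{1} $\ \Rightarrow\ $ \fip{2} $\ \Rightarrow\ $ \fip{3} $\ \Rightarrow\ \cdots\ \Rightarrow\ $ fip$^*$.
\end{center}
The property passes from finite sets to compact sets, by the argument of \cite[Lemma 4.1]{CS}.

\begin{proposition}\label{compact}
Let $f$ have the \fip{k} on $C$ and be lower semi-continuous in its second argument. Then every non-empty compact set $K\subset C$ has a Minty point in $\co_k(K)$.
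\end{proposition}
\begin{proof}
The sets $\{x\in\co_k(K):f(a,x)\leq0\}$, $a\in K$, are compact, and any finitely many of them have a common point.
\end{proof}

Example 3.2 in \cite{CS} has the fip$^*$ on an interval, hence the \fip{2}, and it fails the \fip{1}. The other levels are distinct as well.

\begin{example}\label{strict}
Let $n\geq3$ and read indices modulo $n$. Define $T:\Delta_n\to\R^n$ by $T(e_i):=e_i+(n-1)e_{i+1}$, and $T(x):=0$ if $x$ is not a vertex. Then
\[
f_T(e_i,x)=x_i+(n-1)x_{i+1}-1.
\]
These $n$ numbers add up to zero, so they all vanish at a Minty point $x$ of $\{e_1,\dots,e_n\}$. This means that $x_i-1/n=-(n-1)(x_{i+1}-1/n)$ for all $i$, which forces $x$ to be the barycentre. Hence $T$ fails the \fip{n-1}.

On the other hand, $T$ has the \fip{n}. If $A$ contains all the vertices, take the barycentre. If it contains some but not all of them, take $e_j\in A$ with $e_{j-1}\notin A$. If it contains none, take any point of $A$.
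\end{example}

Cyclic monotonicity implies the \fip{1}. In contrast, a condition on cycles of bounded length implies no level of the chain.

\begin{example}\label{ncyclic}
Given $n\geq2$ and $k\geq1$, let $V$ be the vertex set of the graph in Theorem \ref{digraph}. Put $M_{vv}:=0$, $M_{vw}:=1$ if $v\to w$, and $M_{vw}:=-n$ in all other cases. On the canonical basis of $\R^V$ define $T(e_v):=\sum_wM_{vw}e_w$, so that $\langle T(e_v),e_w-e_v\rangle=M_{vw}$.

Since there is no directed cycle of length at most $n$, a cyclic sum of $n$ such terms either consists of zeros or contains a term $-n$. Thus $T$ is $n$-cyclically monotone. However, if $x\in\co(\{e_w:w\in\sigma\})$ with $|\sigma|\leq k$, and $v$ dominates $\sigma$, then $\langle T(e_v),x-e_v\rangle=1$. So $T$ fails the \fip{k}.
\end{example}

\section{Monotone bifunctions in finite dimension}\label{finite}

In dimension $d$ the fip$^*$ is the same as the \fip{d+1}, and Example \ref{strict} shows that $d+1$ cannot be lowered in general. We now prove that monotonicity lowers it precisely when $d$ is odd. We begin with affine data.

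\begin{lemma}\label{affine}
Let $d$ be odd, let $a_1,\dots,a_n\in\R^d$ be points, not necessarily distinct, and let $\ell_1,\dots,\ell_n:\R^d\to\R$ be affine functions such that
\begin{align}\label{mon}
\ell_i(a_j)+\ell_j(a_i)\leq0\mbox{ for all }i,j.
\end{align}
Then there exists $x\in\co_d(\{a_1,\dots,a_n\})$ with $\ell_i(x)\leq0$ for all $i$.
\end{lemma}
\begin{proof}
Put $A:=\{a_1,\dots,a_n\}$ and suppose that $\max_i\ell_i>0$ on the compact set $\co_d(A)$. Lemma \ref{game}, applied to $G_{ij}=\ell_i(a_j)$, gives a point of $\co(A)$ at which $\max_i\ell_i\leq0$. We take this point as the origin. Subtracting a small positive constant from every $\ell_i$ preserves both \eqref{mon} and our supposition. Hence we may assume that $\ell_i(0)<0$ for all $i$, and write
\[
\ell_i(x)=c_i(\langle v_i,x\rangle-1),\qquad c_i>0,\ v_i\in\R^d.
\]

The convex set $P:=\{x:\langle v_i,x\rangle\leq1\mbox{ for all }i\}$ meets $\co(A)$. It misses $\co_d(A)$, and therefore it misses the boundary of $\co(A)$. So $P\subset\co(A)$, and $P$ contains no half-line. It follows that $0$ is an interior point of the polytope $Q:=\co(\{v_1,\dots,v_n\})$. In particular, its boundary $\partial Q$ is homeomorphic to $S^{d-1}$.

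Triangulate $\partial Q$ without adding vertices, and for each vertex of $Q$ fix one index $i$ such that $v_i$ is that vertex. Barycentric coordinates then define a continuous map $\lambda:\partial Q\to\Delta_n$ such that $u=\sum_i\lambda_i(u)v_i$ and $\lambda(u)$ has at most $d$ non-zero entries. Set
\[
c(u):=\Big(\sum_i\frac{\lambda_i(u)}{c_i}\Big)^{-1},\qquad \pi_i(u):=\frac{c(u)\lambda_i(u)}{c_i},\qquad \xi(u):=\sum_i\pi_i(u)a_i.
\]
Then $\pi(u)\in\Delta_n$, the map $\xi:\partial Q\to\co_d(A)$ is continuous, and
\[
\sum_i\pi_i(u)\ell_i(x)=c(u)(\langle u,x\rangle-1).
\]
Multiplying \eqref{mon} by $\pi_i(u)\pi_j(u')$ and summing, we obtain, for all $u,u'\in\partial Q$,
\begin{align}\label{mixed}
c(u)\big(\langle u,\xi(u')\rangle-1\big)+c(u')\big(\langle u',\xi(u)\rangle-1\big)\leq0.
\end{align}

As $\xi(u)\notin P$, the numbers $t_i(u):=\max\{\langle v_i,\xi(u)\rangle-1,0\}$ are not all zero. The point
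\[
w(u):=\frac{\sum_it_i(u)v_i}{\sum_it_i(u)}\in Q
\]
depends continuously on $u$ and satisfies $\langle w(u),\xi(u)\rangle>1$. In particular $w(u)\neq0$. Let $\varphi(u)$ be the point where the half-line from $0$ through $w(u)$ meets $\partial Q$. The map $\varphi:\partial Q\to\partial Q$ is continuous, and $\varphi(u)=sw(u)$ for some $s\geq1$. Thus
\begin{align}\label{beats}
\langle\varphi(u),\xi(u)\rangle>1\mbox{ for all }u\in\partial Q.
\end{align}
By Lemma \ref{sphere} there are $u,u'\in\partial Q$ with $u'=\varphi(u)$ and $u=\varphi(u')$. For this pair, \eqref{beats} makes both terms in \eqref{mixed} positive, which is a contradiction.
\end{proof}

\begin{theorem}\label{parity}
Let $C$ have dimension at most $d$, and let $f:C\times C\to\R$ satisfy:
\begin{enumerate}
\item $f$ is monotone,
\item $f(x,\cdot)$ is convex and lower semi-continuous for each $x\in C$.
\end{enumerate}
Then $f$ has the \fip{k} on $C$ with $k=2\lfloor d/2\rfloor+1$. So does every monotone map $T:\R^d\tos\R^d$. For every $d$, this value of $k$ is the smallest possible.
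\end{theorem}
\begin{proof}
The number $k$ is odd and $k\geq d$, so we may regard $C$ as a subset of $\R^k$. Suppose that a finite set $A\subset C$ has no Minty point in $\co_k(A)$. On $\co(A)$, each $f(a,\cdot)$ is the supremum of its affine minorants. By compactness of $\co_k(A)$, there are $a_1,\dots,a_n\in A$, possibly repeated, and affine functions $\ell_i$ such that
\[
\ell_i\leq f(a_i,\cdot)\mbox{ on }\co(A),\qquad \max_i\ell_i>0\mbox{ on }\co_k(A).
\]
Monotonicity of $f$ gives \eqref{mon}, and this contradicts Lemma \ref{affine}. For a monotone map, apply the lemma in $\R^k\supset\R^d$ with $\ell_i(x)=\langle a_i^*,x-a_i\rangle$.

For optimality we may assume $k\geq3$. Consider the skew-symmetric linear map of $\R^k$ given by $T(e_i)=e_{i+1}-e_{i-1}$, with indices modulo $k$. It induces a monotone affine map on the affine hull of $\Delta_k$, which has dimension $k-1\leq d$. A Minty point $x\in\Delta_k$ of the vertices satisfies $x_{i+1}\leq x_{i-1}$ for all $i$. Since $k$ is odd, all coordinates of $x$ are equal, and all $k$ vertices are needed.
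\end{proof}

\begin{remark}
Take $f(x,y)=x^\top Gy$ on $\Delta_n$, with $G$ skew-symmetric and $n$ even. Theorem \ref{parity} then gives an optimal strategy with a zero coordinate, which is Kaplansky's result \cite{Kaplansky}. The classical proof rests on the singularity of skew-symmetric matrices of odd order. That argument controls the parity of a support, and gives no saving when the support has more than $d+1$ elements.
\end{remark}

Pseudo-monotone maps have the fip$^*$ \cite{John,CS}. Nevertheless, Theorem \ref{parity} does not extend to them.

\begin{example}\label{pseudo}
Let $C$ be the closed ball of radius $5$ centred at the origin of $\R^3$. For $\beta>0$, define
\[
T(x,y,z):=\big(x-\beta y,\ y+\beta x,\ z+g(x,y)\big),\qquad g(x,y):=\frac32\,\frac{x^2-y^2}{\sqrt{1+x^2+y^2}}.
\]
We claim that, for large $\beta$, the map $T$ is pseudo-monotone on $C$ and fails the \fip{3}.

We check the usual first-order criterion (compare \cite{CF}). Write $T=T_0+\beta J$, where $J(x,y,z)=(-y,x,0)$. For $w=(x,y,z)$ and a unit vector $v=(v',v_3)\in\R^2\times\R$, the number
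\begin{align}\label{jac}
\langle DT(w)v,v\rangle=1+v_3\langle\nabla g(x,y),v'\rangle
\end{align}
does not depend on $\beta$. If $\langle Jw,v\rangle=0$, then either $(x,y)=0$, where $\nabla g$ vanishes, or $v'$ is parallel to $(x,y)$. In polar coordinates the radial derivative of $g$ is $\frac32(2t-t^3)\cos2\theta$, with $t=r/\sqrt{1+r^2}$. Its absolute value is at most $2\sqrt{2/3}<2$. Since $|v_3|\|v'\|\leq1/2$, the number \eqref{jac} is positive in both cases.

So $\langle Jw,v\rangle$ does not vanish on the compact set of pairs $(w,v)\in C\times S^2$ for which \eqref{jac} is non-positive. For large $\beta$, neither does $\langle T(w),v\rangle$. Consequently, along any segment of $C$, the function $s\mapsto\langle T(w+sv),v\rangle$ has a positive derivative at each of its zeros. If it is non-negative at $s=0$, it is therefore positive for $s>0$. This proves pseudo-monotonicity.

Now let $A:=\{(\pm4,0,-3),(0,\pm4,3)\}$ and $\gamma:=24/\sqrt{17}-3>8/3$. We have $T(\pm4,0,-3)=(\pm4,\pm4\beta,\gamma)$ and $T(0,\pm4,3)=(\mp4\beta,\pm4,-\gamma)$. The Minty points of $A$ are thus described by
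\[
4|x+\beta y|+\gamma(3+z)\leq16,\qquad 4|y-\beta x|+\gamma(3-z)\leq16.
\]
They satisfy $|z|\leq16/\gamma-3<3$. Adding the two inequalities, we also get $(1+\beta^2)(x^2+y^2)\leq16$. For large $\beta$, all of them lie in the interior of the tetrahedron
\[
\co(A)=\{(x,y,z):3|x|\leq2(3-z),\ 3|y|\leq2(3+z)\},
\]
whose boundary is $\co_3(A)$.
\end{example}

\section{Bounds independent of the dimension}\label{free}

Our second answer rests on a variant of the greedy proof of Maurey's lemma. The error is compared with the spread of the selected points themselves, so that no diameter appears.

\begin{lemma}\label{greedy}
Let $q$ be a non-negative quadratic form on $X$, let $B\subset X$ be finite, $m\in\co(B)$ and $k\geq1$. There exist $b_1,\dots,b_k\in B$ and $\lambda\in\Delta_k$ such that $x:=\sum_j\lambda_jb_j$ satisfies
\[
k\,q(x-m)\leq\sum_{j=1}^k\lambda_j\,q(b_j-m).
\]
\end{lemma}
\begin{proof}
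Put $r(b):=q(b-m)^{1/2}$. If $r(b)=0$ for some $b\in B$, take every $b_j$ equal to $b$. Otherwise let $u(b):=(b-m)/r(b)$, and note that $0\in\co(u(B))$. Hence, for every $s\in X$, there is $b\in B$ such that the symmetric bilinear form of $q$ is non-positive at $(s,u(b))$. For this $b$ we have $q(s+u(b))\leq q(s)+1$. Starting from $s=0$, we find $b_1,\dots,b_k$ with $q(\sum_ju(b_j))\leq k$.

Let $W:=\sum_j1/r(b_j)$ and $\lambda_j:=1/(Wr(b_j))$. Then $x-m=W^{-1}\sum_ju(b_j)$, and the Cauchy--Schwarz inequality gives
\[
k\,q(x-m)\leq\frac{k^2}{W^2}\leq\frac1W\sum_jr(b_j)=\sum_j\lambda_j\,q(b_j-m).\qedhere
\]
\end{proof}

A bifunction majorized by a difference $h(x)-h(a)$ has the \fip{1}. In the next criterion the function $h$ may depend on a base point $m$, and a quadratic error is allowed.

\begin{proposition}\label{criterion}
Let $q$ be a continuous non-negative quadratic form on $X$. Let $g:C\times C\to\R$ be continuous in its first argument and convex in its second. If
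\begin{align}\label{three}
f(a,x)\leq g(m,x)-g(m,a)+k\,q(x-m)-q(a-m)\mbox{ for all }a,m,x\in C,
\end{align}
then $f$ has the \fip{k} on $C$.
\end{proposition}
\begin{proof}
Let $A\subset C$ be finite and non-empty. For $m\in\co(A)$, let $B(m)$ be the set of minimizers of $a\mapsto g(m,a)+q(a-m)$ on $A$. By continuity, $B(m')\subset B(m)$ for $m'$ near $m$. So the map $m\mapsto\co(B(m))$ is upper semi-continuous, and by Kakutani's theorem there is $m\in\co(B(m))$. Denote by $c$ the corresponding minimum value.

Apply Lemma \ref{greedy} to $B(m)$. The resulting point $x\in\co_k(A)$ satisfies
\[
g(m,x)+k\,q(x-m)\leq\sum_j\lambda_j\big(g(m,b_j)+q(b_j-m)\big)=c.
\]
On the other hand, $g(m,a)+q(a-m)\geq c$ for all $a\in A$. By \eqref{three}, $x$ is a Minty point of $A$.
\end{proof}

The third assumption below is a product form of Mastroeni's Lipschitz-type condition \cite{Mastroeni}.

\begin{theorem}\label{hilbert}
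Let $X$ be a Hilbert space and let $f:C\times C\to\R$ be continuous in its first argument. Let $\mu,\nu,L\geq0$, with $\mu+\nu>0$, be such that for all $x,y,z\in C$:
\begin{enumerate}
\item $f(x,y)+f(y,x)\leq-\mu\|x-y\|^2$,
\item $f(x,\cdot)-\nu\|\cdot\|^2$ is convex,
\item $f(x,z)\leq f(x,y)+f(y,z)+L\|x-y\|\,\|y-z\|$.
\end{enumerate}
Then $f$ has the \fip{k} on $C$ for every positive integer
\[
k\geq\frac{L^2}{(\mu+\nu)^2}+\frac{2\nu}{\mu+\nu}.
\]
In particular, an $L$-Lipschitz map $T:C\to X$ with $\langle T(x)-T(y),x-y\rangle\geq\mu\|x-y\|^2$, where $L\geq\mu>0$, has the \fip{k} with $k=\lceil L^2/\mu^2\rceil$.
\end{theorem}
\begin{proof}
Put $\alpha:=\mu+\nu$, $q:=\frac\alpha2\|\cdot\|^2$ and $g(m,x):=f(m,x)-\nu\|x-m\|^2$. By assumption 2, $g(m,\cdot)$ is convex. With $u=a-m$ and $v=x-m$, assumptions 3 and 1 give
\begin{align*}
f(a,x)&\leq f(m,x)-f(m,a)-\mu\|u\|^2+L\|u\|\|v\|\\
&=g(m,x)-g(m,a)+\nu\|v\|^2-\alpha\|u\|^2+L\|u\|\|v\|\\
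&\leq g(m,x)-g(m,a)+\Big(\frac{2\nu}{\alpha}+\frac{L^2}{\alpha^2}\Big)q(v)-q(u).
\end{align*}
So Proposition \ref{criterion} applies. For the last assertion, take $\nu=0$ and note that
\[
f_T(x,z)-f_T(x,y)-f_T(y,z)=\langle T(x)-T(y),z-y\rangle.\qedhere
\]
\end{proof}

The quadratic dependence on $L/\mu$ is already necessary for linear maps.

\begin{example}\label{lower}
Let $\kappa\geq0$ and $T(y,z):=(y+\kappa z,\ z-\kappa y)$ on $\R^n\times\R^n$. Here $\mu=1$ and $L^2=1+\kappa^2$. Let $c$ be the barycentre of $\Delta_n$, and consider the compact set
\[
K:=\{e_1,\dots,e_n\}\times\tfrac\kappa2(\Delta_n-c).
\]
Take $x=(y,z)\in\co_k(K)$. Then $y\in\Delta_n$, $\|y\|^2\geq1/k$ and $\langle c,z\rangle=0$. For $u:=\frac\kappa2(y-c)$, the points $a_i:=(e_i,u)$ belong to $K$, and
\[
f_T(a_i,x)=y_i-\kappa z_i+\langle u,\kappa y+z\rangle-\|u\|^2-1.
\]
When we average with the weights $(y_i+c_i)/2$, the terms in $z$ cancel. We obtain
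\begin{align*}
\max_if_T(a_i,x)&\geq\frac12\Big(\|y\|^2+\frac1n\Big)+\frac{\kappa^2}4\Big(\|y\|^2-\frac1n\Big)-1\\
&\geq\frac{\kappa^2+2}{4k}-\frac{\kappa^2}{4n}-1.
\end{align*}
If $k<(1+L^2)/4$, the last expression is positive for large $n$, and $T$ fails the \fip{k} by Proposition \ref{compact}. If $k\leq L^2/8$, then $n=2k$ is large enough.
\end{example}

\begin{remark}
The map above can be extended by the identity to any larger dimension. Hence the optimal $k$ for $\mu$-strongly monotone and $L$-Lipschitz maps on $\R^d$ is $\min\{d,L^2/\mu^2\}$, up to absolute constant factors. In infinite dimension it lies between $(1+L^2/\mu^2)/4$ and $\lceil L^2/\mu^2\rceil$. We have not determined its exact value.
\end{remark}

For linear maps no Hilbert norm is needed. It is enough that the map be angle-bounded (see \cite{BG}), and an arbitrary convex term may be added.

\begin{corollary}\label{linear}
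Let $T:X\to X^*$ be a continuous, linear and monotone map such that
\begin{align}\label{angle}
|\langle Tu,v\rangle-\langle Tv,u\rangle|\leq2\kappa\langle Tu,u\rangle^{1/2}\langle Tv,v\rangle^{1/2}\mbox{ for all }u,v\in X,
\end{align}
and let $h:C\to\R$ be convex. Then $f(x,y):=\langle Tx,y-x\rangle+h(y)-h(x)$ has the \fip{k} on $C$ with $k=\lceil1+\kappa^2\rceil$. In particular, a continuous linear map has the \fip{4} if it is $3$-cyclically monotone, and the \fip{2} if it is $4$-cyclically monotone.
\end{corollary}
\begin{proof}
Let $q(u):=\frac12\langle Tu,u\rangle$ and $\omega(u,v):=\frac12(\langle Tu,v\rangle-\langle Tv,u\rangle)$. Then
\begin{align}\label{identity}
\langle Tu,v-u\rangle=q(v)-q(u)-q(u-v)+\omega(u,v),
\end{align}
and \eqref{angle} gives $\omega(u,v)=\omega(u-v,v)\leq q(u-v)+\kappa^2q(v)$. Put $g(m,x):=\langle Tm,x\rangle+h(x)$. With $u=a-m$ and $v=x-m$, we get
\[
f(a,x)-g(m,x)+g(m,a)=\langle Tu,v-u\rangle\leq(1+\kappa^2)q(v)-q(u),
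\]
and Proposition \ref{criterion} applies.

If $T$ is $n$-cyclically monotone with $n\geq3$, then \eqref{angle} holds with $\kappa=\tan(\pi/n)$. This goes back to Asplund \cite{Asplund}, and we recall the argument. Summing \eqref{identity} along the cycle $x_j=\cos(2\pi j/n)u+\sin(2\pi j/n)v$ yields
\[
n\sin(2\pi/n)\,\omega(u,v)\leq2n\sin^2(\pi/n)\big(q(u)+q(v)\big).
\]
It remains to replace $(u,v)$ by $(\pm tu,v/t)$ and take the infimum over $t>0$. For $n=3$ and $n=4$ we obtain $1+\kappa^2=4$ and $1+\kappa^2=2$, respectively.
\end{proof}

By Example \ref{ncyclic}, the last assertion has no analogue for general $n$-cyclically monotone maps.

\section{$\delta$-monotone maps in Banach spaces}\label{type}

A $\mu$-strongly monotone and $L$-Lipschitz map is $(\mu/L)$-monotone. We now keep only this condition on angles, and allow any domain and any norm. Let $k_X(\delta)$ be the least $k$ such that every $\delta$-monotone map $T:X\tos X^*$ has the \fip{k}. We put $k_X(\delta):=\infty$ if there is no such $k$.

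\begin{theorem}\label{banach}
Let $X$ be a Banach space.
\begin{enumerate}
\item If $X$ has type $p>1$, then $k_X(\delta)\leq4\big\lceil(8T_p/\delta)^{p/(p-1)}\big\rceil$.
\item If $X$ is infinite-dimensional, then $k_X(\delta)>k$ whenever $\delta\leq\frac1{32}k^{-1+1/p_X}$.
\end{enumerate}
Consequently, $k_X(\delta)$ is finite for every $\delta$ if and only if $X$ has non-trivial type. In that case, if $X$ is infinite-dimensional,
\[
\lim_{\delta\to0}\frac{\log k_X(\delta)}{\log(1/\delta)}=\frac{p_X}{p_X-1}.
\]
\end{theorem}
\begin{proof}
1. Let $(a_i,a_i^*)$, $i=1,\dots,n$, lie in the graph of a $\delta$-monotone map, and put $A:=\{a_1,\dots,a_n\}$. We first find a point $m$ which satisfies the required inequalities with some slack. We have
\[
\langle a_i^*,a_j-a_i\rangle=G_{ij}-\tfrac12\langle a_i^*-a_j^*,a_i-a_j\rangle,\qquad G_{ij}:=\tfrac12\langle a_i^*+a_j^*,a_j-a_i\rangle,
\]
and $G$ is skew-symmetric. Let $\pi$ be given by Lemma \ref{game} and put $m:=\sum_j\pi_ja_j$. Then
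\[
\langle a_i^*,m-a_i\rangle\leq-\frac\delta2\Phi_i,\qquad\Phi_i:=\sum_j\pi_j\|a_i^*-a_j^*\|\,\|a_i-a_j\|.
\]
Relabel the pairs so that $\Phi_1=\min_i\Phi_i$, and define
\[
\rho_i:=\sum_j\pi_j\min\{\|a_1-a_j\|,\|a_i-a_j\|\}.
\]
Since $\|a_i^*-a_1^*\|\leq\|a_i^*-a_j^*\|+\|a_1^*-a_j^*\|$ for each $j$, we have
\[
\rho_i\|a_i^*-a_1^*\|\leq\Phi_i+\Phi_1\leq2\Phi_i.
\]
Choose $l$ with $\rho:=\rho_l=\min_i\rho_i$. We conclude that
\begin{align}\label{slack}
\langle a_i^*,m-a_i\rangle\leq-\frac{\delta\rho}4\|a_i^*-a_1^*\|\mbox{ for all }i.
\end{align}

Next we approximate $m$ while keeping the value of $a_1^*$ fixed. Let
\[
r_j:=\min\{\|a_1-a_j\|,\|a_l-a_j\|\},\qquad I:=\{j:r_j=\|a_1-a_j\|\},\qquad\theta:=\sum_{j\in I}\pi_j.
\]
For $\lambda\in\R^n$ write $x_\lambda:=\sum_j\lambda_ja_j$. The polytope
\[
\Lambda:=\Big\{\lambda\in\R^n_+:\ \sum_j\lambda_j=1,\ \sum_{j\in I}\lambda_j=\theta,\ \sum_j\lambda_jr_j=\rho,\ \langle a_1^*,x_\lambda-m\rangle=0\Big\}
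\]
contains $\pi$. It is cut out of $\R^n_+$ by four equations, so each of its vertices has at most four non-zero entries. Let $S$ be the set of points $x_\lambda$ with $\lambda$ a vertex of $\Lambda$. Then $S\subset\co_4(A)$ and $m\in\co(S)$. Moreover, each $\lambda\in\Lambda$ satisfies
\[
\|x_\lambda-\theta a_1-(1-\theta)a_l\|\leq\sum_j\lambda_jr_j=\rho,
\]
so that $\diam S\leq2\rho$.

Apply the first part of Theorem \ref{maurey} with $N=\lceil(8T_p/\delta)^{p/(p-1)}\rceil$. We obtain $x\in\co_N(S)\subset\co_{4N}(A)$ with $\|x-m\|\leq\delta\rho/4$. Since $\langle a_1^*,x-m\rangle=0$, inequality \eqref{slack} gives
\[
\langle a_i^*,x-a_i\rangle=\langle a_i^*,m-a_i\rangle+\langle a_i^*-a_1^*,x-m\rangle\leq0\mbox{ for all }i.
\]

2. As in \cite{IK}, we build an example in $\ell_p$, with $p=p_X$, and carry it into $X$. Let $V$ be the vertex set of the graph in Theorem \ref{digraph} for $n=2$. Let $\Sigma$ be the family of non-empty subsets of $V$ with at most $k$ elements, and choose for each $\sigma\in\Sigma$ a vertex $v(\sigma)$ which dominates it. Take $U:\ell_p(V\sqcup\Sigma)\to X$ as in Theorem \ref{maurey}. Put $a_\sigma:=U(e_{v(\sigma)}+e_\sigma)$, and let $a_\sigma^*\in X^*$ be a norm-preserving extension of the functional
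\[
Uz\mapsto\frac34z_\sigma+\sum_{w\in\sigma}z_w.
\]
Then $\|a_\sigma-a_\tau\|\leq2\cdot4^{1/p}$ and $\|a_\sigma^*\|\leq(k+1)^{1-1/p}\leq(4k)^{1-1/p}$. Therefore
\[
\|a_\sigma^*-a_\tau^*\|\,\|a_\sigma-a_\tau\|\leq16k^{1-1/p}.
\]

The graph has no loops, so $\langle a_\sigma^*,a_\sigma\rangle=3/4$. For $\sigma\neq\tau$, the number $\langle a_\sigma^*,a_\tau\rangle$ is $1$ if $v(\tau)\in\sigma$, and $0$ otherwise. We cannot have both $v(\tau)\in\sigma$ and $v(\sigma)\in\tau$, since this would create a directed cycle of length at most two. Thus
\[
\langle a_\sigma^*-a_\tau^*,a_\sigma-a_\tau\rangle\geq\frac32-1=\frac12,
\]
and the map $a_\sigma\mapsto a_\sigma^*$ is $\delta$-monotone for every $\delta\leq\frac1{32}k^{-1+1/p}$. It fails the \fip{k}: if $x\in\co(\{a_{\tau_1},\dots,a_{\tau_k}\})$ and $\sigma:=\{v(\tau_1),\dots,v(\tau_k)\}$, then $\langle a_\sigma^*,x-a_\sigma\rangle=1/4$.

Finally, a space with $p_X=1$ is infinite-dimensional, and part 2 gives $k_X(1/32)=\infty$. If $p_X>1$, the limit follows from part 2 together with part 1, applied with $p<p_X$ arbitrarily close to $p_X$.
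\end{proof}

\section{Applications}\label{applications}

\subsection{Extension of monotone maps}

The theorems of Minty \cite{Minty} and of Debrunner and Flor \cite{DF} allow one to extend a monotone map with compact domain so that it takes a prescribed value. The new point lies in the closed convex hull of the domain. Our results locate it more precisely.

\begin{corollary}\label{extension}
Let $T:X\tos X^*$ have a non-empty compact domain $K$. Suppose that one of the following holds:
\begin{enumerate}
\item $X=\R^d$, $T$ is monotone and $k=2\lfloor d/2\rfloor+1$,
\item $X$ has non-trivial type, $T$ is $\delta$-monotone and $k=k_X(\delta)$.
\end{enumerate}
Then, for each $x^*\in X^*$, there is $x\in\co_k(K)$ such that the graph of $T$ remains monotone when the pair $(x,x^*)$ is added to it.
\end{corollary}
\begin{proof}
The map $T-x^*$ satisfies the same assumption as $T$, so it has the \fip{k} by Theorem \ref{parity} or Theorem \ref{banach}. Hence the compact sets $\{x\in\co_k(K):\langle a^*-x^*,a-x\rangle\geq0\}$, with $a^*\in T(a)$, have a common point.
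\end{proof}

In $\R^3$, for instance, the new point can always be chosen on a triangle with vertices in the domain.

\subsection{Zero-sum games with non-convex strategy sets}

When the strategy sets $K_1$ and $K_2$ of a zero-sum game are not convex, the minimax equality may fail. Suppose that the player who moves first may use a convex combination of his strategies, while the reply must be one of the original strategies. For strongly convex-concave payoffs, a bounded number of strategies is then enough to close the gap. Unlike in \cite{Althofer,LY}, the payoff is evaluated at the convex combination itself and is not an expected payoff.

\begin{corollary}\label{minimax}
For $i=1,2$, let $C_i$ be a convex subset of a Hilbert space and let $K_i\subset C_i$ be non-empty and compact. Let $\Theta:C_1\times C_2\to\R$ be continuous. Suppose that, for some $\nu>0$ and $L\geq0$, and for all $u,u'\in C_1$ and $v,v'\in C_2$:
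\begin{enumerate}
\item $\Theta(\cdot,v)-\nu\|\cdot\|^2$ and $-\Theta(u,\cdot)-\nu\|\cdot\|^2$ are convex,
\item $|\Theta(u,v)-\Theta(u',v)-\Theta(u,v')+\Theta(u',v')|\leq L\|u-u'\|\,\|v-v'\|$.
\end{enumerate}
Then, for $k=2+\lceil L^2/\nu^2\rceil$,
\[
\min_{u\in\co_k(K_1)}\ \max_{b\in K_2}\Theta(u,b)\ \leq\ \max_{v\in\co_k(K_2)}\ \min_{a\in K_1}\Theta(a,v).
\]
\end{corollary}
\begin{proof}
On $C:=C_1\times C_2$ consider $f(x,y):=\Theta(y_1,x_2)-\Theta(x_1,y_2)$. It satisfies the first two assumptions of Theorem \ref{hilbert} with $\mu=0$. The quantity $f(x,z)-f(x,y)-f(y,z)$ equals
\begin{align*}
&\big[\Theta(z_1,x_2)-\Theta(y_1,x_2)-\Theta(z_1,y_2)+\Theta(y_1,y_2)\big]\\
&\qquad-\big[\Theta(x_1,z_2)-\Theta(y_1,z_2)-\Theta(x_1,y_2)+\Theta(y_1,y_2)\big].
\end{align*}
It is therefore at most
\[
L\big(\|z_1-y_1\|\|x_2-y_2\|+\|x_1-y_1\|\|z_2-y_2\|\big)\leq L\|x-y\|\,\|y-z\|.
\]
By Theorem \ref{hilbert} and Proposition \ref{compact}, the set $K_1\times K_2$ has a Minty point $(u,v)$ in $\co_k(K_1\times K_2)\subset\co_k(K_1)\times\co_k(K_2)$. This means that $\Theta(u,b)\leq\Theta(a,v)$ for all $a\in K_1$ and $b\in K_2$.
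\end{proof}

\begin{thebibliography}{99}

\bibitem{ABMT} K.~Adiprasito, I.~B\'ar\'any, N.~H. Mustafa, and T.~Terpai. Theorems of Carath\'eodory, Helly, and Tverberg without dimension. {\em Discrete Comput. Geom.}, 64:233--258, 2020.

\bibitem{Althofer} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. {\em Linear Algebra Appl.}, 199:339--355, 1994.

\bibitem{AHLNVW} Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta, and H.~Wu. Large supports are required for well-supported Nash equilibria. arXiv:1504.03602, 2015.

\bibitem{Asplund} E.~Asplund. A monotone convergence theorem for sequences of nonlinear mappings. In {\em Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part 1, pages 1--9. Amer. Math. Soc., 1970.

\bibitem{Brandl} F.~Brandl. The distribution of optimal strategies in symmetric zero-sum games. {\em Games Econom. Behav.}, 104:674--680, 2017.

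\bibitem{BG} F.~E. Browder and C.~P. Gupta. Monotone operators and nonlinear integral equations of Hammerstein type. {\em Bull. Amer. Math. Soc.}, 75:1347--1353, 1969.

\bibitem{CS} J.~Cotrina and A.~Svensson. Finite intersection property for bifunctions and existence for quasi-equilibrium problems. arXiv preprint, February 2020.

\bibitem{CF} J.-P. Crouzeix and J.~A. Ferland. Criteria for differentiable generalized monotone maps. {\em Math. Programming}, 75:399--406, 1996.

\bibitem{DP} L.~De~Pascale and P.~Pegon. The quasi-convex Rockafellar theorem. arXiv:2610.20542, 2026.

\bibitem{DF} H.~Debrunner and P.~Flor. Ein Erweiterungssatz f\"ur monotone Mengen. {\em Arch. Math.}, 15:445--447, 1964.

\bibitem{Erdos} P.~Erd\H{o}s. On a problem in graph theory. {\em Math. Gaz.}, 47:220--223, 1963.

\bibitem{IK} G.~Ivanov and V.~Kadets. Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093, 2026.

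\bibitem{John} R.~John. A note on Minty variational inequalities and generalized monotonicity. In {\em Generalized Convexity and Generalized Monotonicity}, Lecture Notes in Econom. and Math. Systems 502, pages 240--246. Springer, 2001.

\bibitem{Kaplansky} I.~Kaplansky. A contribution to von Neumann's theory of games. {\em Ann. of Math.}, 46:474--479, 1945.

\bibitem{KQ} P.~Q. Khanh and N.~H. Quan. Versions of the Weierstrass theorem for bifunctions and solution existence in optimization. {\em SIAM J. Optim.}, 29:1502--1523, 2019.

\bibitem{Kovalev} L.~V. Kovalev. Quasiconformal geometry of monotone mappings. {\em J. Lond. Math. Soc.}, 75:391--408, 2007.

\bibitem{Lassonde} M.~Lassonde. Convex KKM maps, monotone operators and Minty variational inequalities. arXiv:1503.06363, 2015.

\bibitem{LY} R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In {\em Proc. 26th ACM Symposium on Theory of Computing}, pages 734--740, 1994.

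\bibitem{Mastroeni} G.~Mastroeni. On auxiliary principle for equilibrium problems. In {\em Equilibrium Problems and Variational Models}, pages 289--298. Kluwer, 2003.

\bibitem{MP} B.~Maurey and G.~Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. {\em Studia Math.}, 58:45--90, 1976.

\bibitem{Minty} G.~J. Minty. On the simultaneous solution of a certain system of linear inequalities. {\em Proc. Amer. Math. Soc.}, 13:11--12, 1962.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. {\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp. No.~5. \'Ecole Polytechnique, 1981.

\bibitem{SFJ} A.~Soleymani, G.~Farina, and P.~Jaillet. Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691, 2026.

\end{thebibliography}

\end{document}
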